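# On Latent Coordination for Graph-Structured Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A cooperative policy for a network of $n$ agents chooses the joint action that maximizes a sum of local tables. We ask when such a policy can compete with the global optimum of a discounted graph-structured Markov decision process. We let the tables depend on latent bits, which are maximized together with the actions and then discarded. One-hop tables then approximate the optimal $Q$-function uniformly to within $\varepsilon n$ on every bounded-degree graph, however strongly the agents interact. The number of bits per agent does not depend on $n$, and the tables can be built in linear time. Enlarging the radius is no substitute. For weakly coupled models we determine, on every graph and up to absolute constants, the minimax gap at each radius and fixed number of bits. It is governed by a graph cut, and its per-agent value vanishes with the radius only on hyperfinite families. Finally, our construction uses quasi-polynomially many bits in $1/\varepsilon$, and we show that polynomially many are necessary.

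## 1. Introduction

Many control problems involve agents that affect only their neighbors in a graph. Such a system is a Markov decision process (MDP) whose description has size linear in the number of agents. Its optimal $Q$-function is nonetheless a table of exponential size, and the optimal action of one agent may depend on the state of every other.

Wireless scheduling is an example. Each transmitter has a queue, and the success of a transmission depends on which nearby transmitters are active. A common remedy for the size of the problem is to score each neighborhood by a small table and choose the schedule with the largest total score (Guestrin et al., 2001).

Faizal, Ozdaglar and Wainwright (2026) call the resulting policies *cooperative*. They state that, under a Dobrushin-type condition, some cooperative policy has a sub-optimality gap that is exponentially small in the radius of its tables. Their tables are defined through the unknown optimal $Q$-function, and they leave open how to construct good tables efficiently. As Section 4.3 explains, the stated bound does not hold. This leaves the underlying question unanswered:

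> Can a sum of small local tables describe near-optimal control of an arbitrary sparse network, and can the tables be found efficiently?

**Our contributions.** The answer is yes, provided the agents coordinate on some latent bits along with their actions.

1. Theorem 1 gives one-hop tables whose greedy policy is near-optimal from every state. It covers all dynamics on bounded-degree graphs, and graphs of any degree under a spectral condition. The number of latent bits per agent is independent of $n$. Each agent builds its table from its own reward and transition kernel.

2. Theorem 2 determines what the radius alone can achieve. For coupling strength $\lambda$, the minimax gap is $\Theta(\lambda\kappa_m/(1-\gamma)^2)$. Here $\kappa_m$ counts the edges cut by the best partition into sets of radius $m$. On expanders this gap is linear in $n$ at every fixed radius.

3. Theorem 3 gives lower bounds for local spaces of constant size. The number of bits must grow polynomially in $1/\varepsilon$. Under a cryptographic hypothesis, $\Omega(n)$ bits in total are needed at every fixed radius.

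All gaps are measured against the unregularized global optimum.

## 2. Related Work

Qu et al. (2020) proved spatial decay of the $Q$-functions of fixed local policies, and Chakraborty et al. (2026) give policy-dependent conditions for such decay. Zhang et al. (2023; 2026) obtain global guarantees for entropy-regularized objectives. Policies that maximize a sum of tables are also known as coordination-graph policies (Guestrin et al., 2001; Böhmer et al., 2020). Recent guarantees for them keep the representation error as an unevaluated term (Amaya-Corredor et al., 2026), and pairwise tables cannot represent all value functions (Gupta et al., 2026). We know of no earlier representation by bounded-size tables that is uniformly accurate on all bounded-degree graphs.

Our construction is a scenario tree (Kearns et al., 2002; Shapiro, 2006) with common random numbers (Ng & Jordan, 2000). Revealing repeated samples in advance is also how Arthur–Merlin games are collapsed (Babai & Moran, 1988), and Drucker (2010) relates these games to stochastic constraint satisfaction. The usual analyses give a branching factor proportional to the logarithm of the number of joint actions, which is of order $n$. The point here is that the branching factor can be independent of $n$, so that each agent's share of the tree has constant size. For other relations between planning and inference, see Lázaro-Gredilla et al. (2024).

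Hyperfiniteness is due to Elek (2007). Hutchcroft et al. (2026) show that it characterizes efficient play in a coordination game with bounded-range communication. Arguments of that kind do not apply to cooperative policies, because the joint maximization carries information across the whole graph. Our lower bounds borrow several ideas:

- locally indistinguishable linear systems (Schoenebeck, 2008; see Bartholdi & Kielak, 2019, for their link with amenability);
- the rounding scheme of Kleinberg & Tardos (2002);
- the use of the Hales–Jewett theorem in partite constructions (Nešetřil & Rödl, 1989);
- rectangle arguments for max-plus comparisons (Hansen & Podolskii, 2015);
- exhaustive search over short advice (Balliu et al., 2024).

## 3. Setup

Let $\mathcal G$ be a graph on $[n]$ with edge set $E$, degrees $d_i$ and maximum degree at most $\Delta$, where $\Delta\ge1$. Write $N_i^m$ for the set of nodes within distance $m$ of $i$, and $\partial S$ for the set of edges with exactly one end in $S$. For a vector $y$, put $y(S)=\sum_{i\in S}y_i$.

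Agent $i$ has finite sets of states $\mathcal S_i$ and actions $\mathcal A_i$. Put $q=\max_i|\mathcal S_i||\mathcal A_i|$. In state $s_i$ the agent must use a nonempty set $\mathcal A_i(s_i)\subseteq\mathcal A_i$ of admissible actions, and all maxima below range over admissible actions. The model is *unconstrained* if every action is always admissible. This is the case considered by Faizal et al. (2026).

Rewards and transitions have the form
$$R(s,a)=\sum_{i}R_i(s_i,a_i),\qquad P(s'\mid s,a)=\prod_iP_i\big(s_i'\mid(s,a)_{N_i^1}\big),\tag{1}$$
with $R_i\in[0,1]$. The discount factor is $\gamma\in(0,1)$. With the usual value functions, we set $\operatorname{gap}(\pi)=\|Q^*-Q^\pi\|_\infty$.

The *influence matrix* $\mathbf C$ has as its $(i,j)$ entry the largest change in $P_i$, in total variation, caused by changing only $(s_j,a_j)$. It satisfies $\|\mathbf C\|_2\le\Delta+1$.

Give agent $i$ a latent variable $z_i\in\{0,1\}^{b_i}$ with $b_i\le b$. An *$(m,b)$-cooperative policy* is specified by real-valued tables $f_i$, which define the score
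$$F(s,a,z)=\sum_{i}f_i\big((s,a,z)_{N_i^m}\big).\tag{2}$$
At state $s$, the policy maximizes $F$ over $(a,z)$ and plays $a$. The case $b=0$ is the $2m$-hop cooperative policy of Faizal et al.

Ties are broken lexicographically. Some such rule is needed, since otherwise zero tables make every policy greedy. A tiny perturbation of the tables implements the rule, so in lower bounds we assume that maximizers are unique.

## 4. Main Results

Section 4.1 gives the construction. Sections 4.2 and 4.3 determine the role of the radius, and Section 4.4 bounds the number of bits from below.

### 4.1. One hop and finitely many bits

For $\varepsilon\in(0,1)$, define
$$H=\Big\lceil\tfrac1{1-\gamma}\log\tfrac2{\varepsilon(1-\gamma)}\Big\rceil,\qquad\Lambda=\sum_{t=0}^{H-1}(\gamma\|\mathbf C\|_2)^t,\qquad K=\Big\lceil\frac{2\Lambda^2\log(4Hq)}{\varepsilon^2(1-\gamma)^2}\Big\rceil.\tag{3}$$

**Theorem 1.** *In any graph-structured MDP, each agent $i$ can construct a one-hop table with $b=\lceil K^H\log_2q\rceil$ latent bits per agent from $R_i$, $P_i$ and $K$ private random numbers, so that with probability at least $1-2^{-n}$,*
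$$\max_{s,a}\Big|Q^*(s,a)-\max_zF(s,a,z)\Big|\le\varepsilon n.\tag{4}$$
*On this event, suppose that at every state $\pi$ plays the action part of a pair $(a,z)$ whose score is within $\eta n$ of the maximum. Then*
$$\operatorname{gap}(\pi)\le\frac{(2\varepsilon+\eta)\,n}{1-\gamma}.$$

The proof is in Appendix A. The theorem has three consequences.

- **Size.** Fix $\gamma$ and $q$. If either $\Delta$ is bounded or $\gamma\|\mathbf C\|_2$ is bounded away from $1$ from below, then $b\le\exp(O(\log^2(1/\varepsilon)))$ as $\varepsilon\to0$, uniformly in $n$.
- **Construction time.** For fixed $\gamma,q,\Delta,\varepsilon$, the tables have constant size and bounded entries. They are built once, in total time $O(n)$. This gives the efficiently computable surrogate that Faizal et al. asked for, in a class enlarged by latent bits.
- **Reduction to inference.** Each decision is one maximum a posteriori (MAP) problem of linear size, with factors on the neighborhoods of $\mathcal G$. Any solver that is accurate per agent yields a controller that is accurate per agent. The MAP step cannot be efficient in general unless NP has randomized polynomial-time algorithms, because estimating $Q^*$ to within $\varepsilon n$ is NP-hard (Section B.1).

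**Proof sketch:** Draw $K$ joint noise vectors. They generate a $K$-ary tree of possible futures, and $z_i$ is agent $i$'s contingency plan on this tree. Its table adds up its rewards and checks its plan against those of its neighbors.

The danger is that the plans overfit the noise, since there are up to $q^n$ state-action pairs and only $K$ samples. However, each sample has $n$ independent coordinates, and the value function is Lipschitz. An error of order $\varepsilon n$ therefore has probability $e^{-\Omega(K\varepsilon^2n)}$. A constant $K$ pays for the union bound.

### 4.2. What the radius alone achieves

Let $\mathcal F_m$ be the family of sets contained in some $N_i^m$. Define the *cut profile*
$$\kappa_m=\min\{\text{number of edges between different parts}\},\tag{5}$$
where the minimum is over partitions of $[n]$ into members of $\mathcal F_m$. Call an MDP *$\lambda$-coupled* if $\mathbf C_{ij}\le\lambda$ for all $i\ne j$.

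**Theorem 2.** *Let $\gamma\in[1/2,1)$ and $0<\lambda\Delta\le(1-\gamma)/2$. For every graph $\mathcal G$ and all integers $m,b\ge0$,*
$$\frac{1}{400}\cdot\frac{\lambda\kappa_m}{(1-\gamma)^2}\;\le\;\sup_{\text{MDP}}\;\inf_\pi\;\operatorname{gap}(\pi)\;\le\;8\cdot\frac{\lambda\kappa_m}{(1-\gamma)^2}.\tag{6}$$
*The supremum is over $\lambda$-coupled MDPs on $\mathcal G$, and the infimum is over $(m,b)$-cooperative policies. For unconstrained MDPs, the lower bound holds after taking its minimum with $1/4$.*

The proof is in Appendix B. The hard models have very large local spaces, depending on $\mathcal G$, $m$ and $b$. So Theorem 2 is consistent with Theorem 1, and it shows that the dependence of $b$ on $q$ cannot be removed.

**Proof sketch:** For the upper bound, we cut the graph and solve each part. For the lower bound, we use the dual of the cut problem to build two families of constraint systems. One family is solvable and the other is far from solvable, yet they look the same in every ball. The agents must decide whether to attempt the system.

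Two applications of the Hales–Jewett theorem make the greedy pair $(a,z)$ constant on each family. A sum of local tables has the same mean on both families, which forces the two constants to coincide. The common decision is then bad for one family.

### 4.3. Cut profile and graph topology

On large grids of fixed dimension, $\kappa_m\asymp n/m$. On bounded-degree expanders, $\kappa_m\asymp n$ for all $m\le c\log n$. A bounded-degree family is *hyperfinite* when $\kappa_m/n\to0$ uniformly as $m\to\infty$. By (6), these are exactly the families on which a large radius guarantees a small gap per agent. Weak coupling scales the gap but does not make it decay faster.

The models in Theorem 2 satisfy $\sqrt\gamma\,\|\mathbf C\|_2\le\sqrt\gamma(1+\lambda\Delta)<1$, and hence meet the hypothesis of Theorem 2 of Faizal et al. Take a path with $2m+2$ nodes, $\gamma=1/2$ and $\lambda=1/8$. Then $\kappa_m=1$, so the unconstrained minimax gap is at least $1/800$ for every $m$. Their bound tends to zero.

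The step that fails is their Lemma 6, which passes a mixed second difference through a maximum. For $\theta,x,y\in\{\pm1\}$, each function $\theta(x+y)$ has mixed difference $0$, whereas $\max_\theta\theta(x+y)=|x+y|$ has mixed difference $4$. Their single-agent theorem does not use this lemma.

### 4.4. How many bits are needed

The next result concerns unconstrained models with local spaces of constant size. Its second part assumes an exponentially secure local pseudorandom generator, of the kind studied by Applebaum (2017).

**Hypothesis G.** *There are constants $d,\alpha,\mu>0$ and, for all large $p$, a map $g:\{0,1\}^p\to\{0,1\}^{\lceil(1+\alpha)p\rceil}$ with two properties. Its input-output dependency graph has maximum degree at most $d$. No circuit of size $2^{\mu p}$ distinguishes its output on a uniform input from a uniform string with advantage $1/3$.*

**Theorem 3.**

*(a) For each $\gamma$ there is $c>0$ such that the following holds for all small $\varepsilon$. Some unconstrained MDP on a tree, with $\Delta=3$ and $q\le72$, has $\operatorname{gap}(\pi)>\varepsilon n$ for every $(m,b)$-cooperative policy with $m\le c\log(1/\varepsilon)$ and $b\le\varepsilon^{-c}$.*

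*(b) Assume Hypothesis G. There are constants $\varepsilon,\Delta,q$ and a sequence of unconstrained $\frac1{4\Delta}$-coupled MDPs, with $\gamma=1/2$ and $n\to\infty$, that have the following property. For each $m$ and all large $n$, every cooperative policy of radius $m$ with $\sum_ib_i\le\varepsilon n$ has $\operatorname{gap}(\pi)>\varepsilon n$.*

The proof is in Appendix C. For one-hop tables, Theorem 1 and part (a) place the best possible $\log b$ between the orders $\log(1/\varepsilon)$ and $\log^2(1/\varepsilon)$.

## 5. Discussion

Up to a small error per agent, discounted stochastic control of a sparse network is a static optimization problem on the same network. This requires latent variables in general, and wider tables replace them only to the extent that the graph can be cut into small pieces.

Several questions remain open. We do not know whether $\operatorname{poly}(1/\varepsilon)$ bits suffice, and the constants in Theorem 1 are too large for direct use. For unconstrained models, Theorem 2 is sharp only when $\lambda\kappa_m/(1-\gamma)^2=O(1)$. A gap linear in $n$ for such models at fixed $\lambda$ is proved here only under Hypothesis G. Finally, our construction uses the discount factor, and an analogue for average reward would be of interest.

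## A. Proof of Theorem 1

For a function $V$ of the global state, let $\delta_i(V)$ be its largest change when only $s_i$ changes. Replacing one factor at a time gives Dobrushin's inequality for product measures:
$$|\mathbb E_\nu V-\mathbb E_{\nu'}V|\le\sum_id_{\rm TV}(\nu_i,\nu_i')\,\delta_i(V).\tag{7}$$

Let $Q_h$ and $V_h$ be the optimal $h$-step values, with $Q_0=V_0=0$. Suppose that two states differ only at $j$. An optimal action for one becomes admissible for the other after a change at $j$ alone. By (7),
$$\delta_j(V_{h+1})\le1+\gamma\sum_i\mathbf C_{ij}\,\delta_i(V_h).$$
Iterating gives the entrywise bound
$$\delta(V_h)\le\sum_{t<h}(\gamma\mathbf C^\top)^t\mathbf 1.\tag{8}$$
In particular, $\|\delta(V_h)\|_2^2\le\Lambda^2n$ for $h\le H$.

**The sampled recursion:** Choose functions $\phi_i$ such that $\phi_i((s,a)_{N_i^1},\xi)$ has law $P_i(\cdot\mid(s,a)_{N_i^1})$ when $\xi$ is uniform on $[0,1]$. Draw independent uniform numbers $\xi_i^k$ for $i\in[n]$ and $k\in[K]$. Let $\phi(s,a,\xi^k)$ be the resulting global state. Set $\hat Q_0=0$ and
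$$\hat Q_{h+1}(s,a)=R(s,a)+\frac\gamma K\sum_{k=1}^K\max_{a'}\hat Q_h\big(\phi(s,a,\xi^k),a'\big).\tag{9}$$

**Lemma 1.** *With probability at least $1-2^{-n}$, we have $\|\hat Q_H-Q^*\|_\infty\le\varepsilon n$.*

**The tables:** Let $\mathcal T$ be the set of words over $[K]$ of length less than $H$. The variable $z_i$ lists an admissible pair $(s_i^w,a_i^w)$ for each nonempty $w\in\mathcal T$. There are at most $K^H$ such words, so $b$ bits suffice. For the empty word, put $(s^\emptyset,a^\emptyset)=(s,a)$.

Call agent $i$ *consistent* if
$$s_i^{wk}=\phi_i\big((s^w,a^w)_{N_i^1},\xi_i^k\big)\quad\text{for all }wk\in\mathcal T.$$
Fix any $\Gamma\ge\max_j|N_j^H|/(1-\gamma)$ and define
$$f_i=\sum_{w\in\mathcal T}\Big(\frac\gamma K\Big)^{|w|}R_i(s_i^w,a_i^w)-\Gamma\cdot\mathbb I[i\text{ is inconsistent}].\tag{10}$$
This depends only on $(s,a,z)_{N_i^1}$.

**Lemma 2.** *For all $(s,a)$, we have $\max_zF(s,a,z)=\hat Q_H(s,a)$.*

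The two lemmas give (4). If $(a,z)$ has score within $\eta n$ of the maximum, then
$$Q^*(s,a)\ge F(s,a,z)-\varepsilon n\ge V^*(s)-(2\varepsilon+\eta)n.$$
Summing this loss over time with discount $\gamma$ bounds $V^*-V^\pi$, and hence the gap. ∎

### A.1. Proof of Lemma 1

Put $\tau=\varepsilon(1-\gamma)/2$. Fix $h<H$ and $(s,a)$, and consider
$$Z=\frac1K\sum_kV_h\big(\phi(s,a,\xi^k)\big).$$
The function $V_h$ is not random, so $\mathbb EZ=\mathbb E[V_h(s')\mid s,a]$.

Changing $\xi_i^k$ changes $Z$ by at most $\delta_i(V_h)/K$. The squares of these $nK$ bounds sum to at most $\Lambda^2n/K$. The bounded differences inequality (McDiarmid, 1989) gives
$$\Pr\big[|Z-\mathbb EZ|>\tau n\big]\le2\exp(-2\tau^2Kn/\Lambda^2)\le2(4Hq)^{-n}.$$
There are at most $Hq^n$ triples $(h,s,a)$. So all these deviations are at most $\tau n$, except with probability $2\cdot4^{-n}\le2^{-n}$.

On that event, comparing (9) with the Bellman recursion gives
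$$\|\hat Q_{h+1}-Q_{h+1}\|_\infty\le\gamma\|\hat Q_h-Q_h\|_\infty+\gamma\tau n.$$
Hence $\|\hat Q_H-Q_H\|_\infty\le\varepsilon n/2$. Also $\|Q_H-Q^*\|_\infty\le\gamma^Hn/(1-\gamma)\le\varepsilon n/2$. ∎

### A.2. Proof of Lemma 2

If all agents are consistent, the states in the tree are determined by the actions. The $K$ subtrees below a word can then be optimized separately. By induction on depth, the largest score of a consistent $z$ is $\hat Q_H(s,a)$.

Now take any $z$, and let $I$ be its set of inconsistent agents. Repair $z$ from the root downward by recomputing every state with $\phi$. Keep each action whose state is unchanged, and choose any admissible action otherwise. The result is consistent.

By induction on $t\ge1$, the entries at depth $t$ are unchanged for all agents at distance at least $t$ from $I$. So at most $|I|\max_j|N_j^H|$ agents are affected. Each loses at most $1/(1-\gamma)$ in the reward sum of (10). The repair removes a penalty of $\Gamma|I|$, so the score does not decrease. ∎

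## B. Proof of Theorem 2

**Upper bound:** Take a partition attaining $\kappa_m$. In each kernel $P_i$, freeze at fixed values the state-action pairs of neighbors in other parts. This gives a kernel $P'$ under which the parts evolve independently. Its optimal $Q$-function is a sum over the parts, so it defines an $(m,0)$-cooperative policy $\pi$ that is optimal for $P'$. Let $V'$ be the optimal value for $P'$.

The influence matrix of $P'$ has column sums at most $1+\lambda\Delta$. By (8),
$$\delta_i(V')\le\frac1{1-\gamma(1+\lambda\Delta)}\le\frac2{1-\gamma}.$$
Moreover $\sum_id_{\rm TV}(P_i,P_i')\le2\lambda\kappa_m$. By (7), $\|(P-P')V'\|_\infty\le4\lambda\kappa_m/(1-\gamma)$.

In the original MDP, both the Bellman optimality operator and the evaluation operator of $\pi$ therefore move $V'$ by at most this amount. Their fixed points $V^*$ and $V^\pi$ each lie within $4\lambda\kappa_m/(1-\gamma)^2$ of $V'$. This proves the upper bound.

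**Menu problems:** For the lower bound, assume $\kappa_m\ge1$. Let $W$ be a union of components of $\mathcal G$, let $E_i$ be the set of edges at $i$, and let $\Sigma$ be a finite set of labels. An *instance* $X$ gives each $i\in W$ a nonempty *menu* $X_i\subseteq\Sigma^{E_i}$.

Given $U\subseteq W$, each agent in $U$ labels its edges with a tuple from its menu. All other agents use a symbol $\bot\notin\Sigma$. An edge is a *conflict* if its two ends label it differently. Let $T_X(U)$ be the least possible number of conflicts. Thus $T_X(\emptyset)=0$. Call $X$ *solvable* if $T_X(W)=0$.

We use three lemmas, proved in Sections B.1–B.3. The first embeds menu problems in an MDP.

**Lemma 3.** *Fix $W$, $\Sigma$ and $\omega\in[0,\Delta/4]^W$. There is a $\lambda$-coupled MDP on $\mathcal G$ with a state $s^X$ for each instance $X$, whose $i$th coordinate depends only on $X_i$. The admissible joint actions at $s^X$ are the sets $U\subseteq W$. For constants $B_0$ and $B\ge\lambda/(6(1-\gamma)^2)$,*
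$$Q^*(s^X,U)=B_0+B\big(\omega(U)-T_X(U)\big).\tag{11}$$
*Every policy satisfies*
$$\operatorname{gap}(\pi)\ge\gamma\big[V^*(s^X)-Q^*(s^X,\pi(s^X))\big].\tag{12}$$
*There is also an unconstrained version satisfying (11) and (12). In it, an agent that takes any other action at $s^X$ counts as outside $U$ and lowers $Q^*$ by $1/2$. In both versions, $q$ is bounded in terms of $|\Sigma|$ and $\Delta$.*

The second lemma supplies two families that no ball can tell apart.

**Lemma 4.** *There are $W$, a vector $y\in[0,\Delta]^W$ with $y(W)\ge\kappa_m$, an instance $X^\circ$, and nonempty finite families $\mathcal Y,\mathcal N$ of instances such that:*

1. *Every member of $\mathcal Y$ is solvable.*
2. *Every member of $\mathcal N$ arises from $X^\circ$ by permuting the labels on each edge, and $T_{X^\circ}(U)\ge y(U)/4-y(W)/16$ for all $U\subseteq W$.*
3. *For each $S\in\mathcal F_m$ with $S\subseteq W$, the menus $(X_i)_{i\in S}$ have the same law whether $X$ is uniform on $\mathcal Y$ or on $\mathcal N$.*

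The third lemma makes any finitely-valued rule constant on both families.

**Lemma 5.** *For every integer $N$ there is a finite label set $\Sigma'$ with the following property. For every coloring $\chi$ of the instances over $\Sigma'$ with $N$ colors, there is a map $\iota$ from $\mathcal Y\cup\mathcal N$ to these instances such that:*

1. *The menu $\iota(X)_i$ depends only on $X_i$.*
2. *The instance $\iota(X)$ is solvable for $X\in\mathcal Y$, and $T_{\iota(X)}\ge T_{X^\circ}$ for $X\in\mathcal N$.*
3. *The coloring $\chi\circ\iota$ is constant on $\mathcal Y$ and constant on $\mathcal N$.*

**Completing the proof:** Take $N=2^{(b+1)n}$, and apply Lemma 3 with labels $\Sigma'$ and weights $\omega=y/8$. Fix any $(m,b)$-cooperative policy for this MDP. Color each instance $X$ by the maximizer $(a,z)$ at $s^X$. This uses at most $N$ colors.

Let $\iota$ be given by Lemma 5, and let $c$ and $c'$ be the colors on $\iota(\mathcal Y)$ and $\iota(\mathcal N)$. Consider
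$$\Phi(X)=F(s^{\iota(X)},c)-F(s^{\iota(X)},c').$$
This is a sum of terms that each depend only on the menus in one ball. By Lemma 4, it has the same mean on $\mathcal Y$ and $\mathcal N$. If $c\ne c'$, uniqueness of maximizers would make $\Phi$ positive on $\mathcal Y$ and negative on $\mathcal N$. Hence $c=c'$, and the policy plays the same set $U$ on both families.

On $\iota(\mathcal Y)$, compare $U$ with $W$ in (11). The loss $V^*-Q^*$ is at least $B\,y(W\setminus U)/8$. On $\iota(\mathcal N)$, compare $U$ with $\emptyset$. The loss is at least $B\,(y(U)/8-y(W)/16)$. These two bounds sum to $B\,y(W)/16$. By (12),
$$\operatorname{gap}(\pi)\ge\frac{\gamma B\kappa_m}{32}\ge\frac{\lambda\kappa_m}{384(1-\gamma)^2}.$$

In the unconstrained version, a policy with gap below $1/4$ never takes any other action at a state $s^X$. The same coloring and the same argument then apply. ∎

### B.1. Proof of Lemma 3

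Agents outside $W$ have one state, one action and no reward. The state of $i\in W$ has three parts: a menu, which never changes, a mode, and a flag that is *good* or *bad*. The modes behave as follows.

- Mode *wait* has one action and moves to *start*.
- Mode *start* has the actions *in* and *out*. The chosen action becomes the permanent mode.
- In mode *in*, the admissible actions are the menu items, and the chosen item labels the agent's edges.
- Mode *out* has one action.

In all modes except *in*, the agent labels its edges $\bot$.

Let $D_i$ be the current number of conflicts at $i$. With probability $1-\lambda\Delta$ the flag is kept. Otherwise it is redrawn, and it is bad with probability $D_i/\Delta$. One neighbor changes $D_i$ by at most one, so the model is $\lambda$-coupled. Put
$$\beta=\frac{\gamma\lambda}{1-\gamma+\gamma\lambda\Delta},\qquad R_i=\tfrac12\,\mathbb I[\text{good}]+\beta\omega_i\,\mathbb I[\text{mode is in}].$$
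Since $\beta\omega_i\le1/8$, the rewards lie in $[0,1]$.

In $s^X$, the menus are those of $X$, all modes are *start*, and all flags are good. Under any policy,
$$\Pr[i\text{ bad at }t+1]=(1-\lambda\Delta)\Pr[i\text{ bad at }t]+\lambda\,\mathbb ED_i(t).$$
Each conflict has two ends. So a conflict at time $t$ lowers the expected return by exactly
$$\sum_{u\ge1}\gamma^{t+u}\lambda(1-\lambda\Delta)^{u-1}=\gamma^t\beta.$$
There are no conflicts at time $0$. If $U$ is the set of agents choosing *in*, the least number of conflicts at each later time is $T_X(U)$. This proves (11), with $B=\gamma\beta/(1-\gamma)\ge\lambda/(6(1-\gamma)^2)$.

The state obtained from $s^X$ by setting all modes to *wait* moves to $s^X$ with certainty. This gives (12).

For the unconstrained version, let each inadmissible action behave like a fixed admissible one, namely *out* in mode *start*, and earn no reward at that step. Such actions are dominated, so the optimal values are unchanged. ∎

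Formula (11) also proves the hardness claimed in Section 4.1. Orient the edges, and give each agent two menu items: for a bit $x$, it labels outgoing edges $x$ and incoming edges $1-x$. Then $T_X([n])$ is the number of edges left uncut by a maximum cut. On cubic graphs, this is NP-hard to approximate to within $\varepsilon n$ for some $\varepsilon>0$ (Alimonti & Kann, 2000).

### B.2. Proof of Lemma 4

Let $W$ be the union of the components of $\mathcal G$ that do not belong to $\mathcal F_m$. Let $\mathcal F$ consist of the nonempty members of $\mathcal F_m$ contained in $W$. Since $\mathcal F_m$ is closed under taking subsets, every $S\in\mathcal F$ has $|\partial S|\ge1$.

**The weights:** Maximize $y(W)$ subject to $y\ge0$ and
$$y(S)\le|\partial S|\quad\text{for all }S\in\mathcal F.\tag{13}$$
Singletons give $y_i\le\Delta$. By linear programming duality there are $p_S\ge0$ with $\sum_{S\ni i}p_S\ge1$ for all $i\in W$ and $\sum_Sp_S|\partial S|=y(W)$.

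Draw sets independently with probabilities proportional to $p_S$, and assign each node to the first draw that contains it. An edge $e$ is cut only if the first set meeting $e$ contains exactly one of its ends. This has probability at most $\sum_{S:e\in\partial S}p_S$. So some partition cuts at most $y(W)$ edges, and $y(W)\ge\kappa_m$.

**The linear system:** Let $k$ be a sufficiently large integer, and put $\Sigma=\mathbb F_2^k$ and $r_i=\lfloor k(d_i/2+y_i/4)\rfloor$. Choose independent uniformly random linear maps $M_i:\Sigma^{E_i}\to\mathbb F_2^{r_i}$. For a labeling $x$ of the edges, put $Mx=(M_ix_{E_i})_{i\in W}$.

We claim that the maps can be fixed so that
$$x\mapsto(Mx)_S\ \text{ is onto for every }S\in\mathcal F.\tag{14}$$
If (14) fails, there are $S\in\mathcal F$ and nonzero vectors $\zeta_i$, for $i\in S$, such that the linear form $\sum_{i\in S}\zeta_i^\top M_ix_{E_i}$ vanishes identically.

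For fixed $\zeta$, this form is uniformly random on the $k(d(S)+|\partial S|)/2$ coordinates of the edges meeting $S$. By (13), there are at most $2^{k(d(S)/2+|\partial S|/4)}$ choices of $\zeta$. So the probability for a given $S$ is at most $2^{-k|\partial S|/4}\le2^{-k/4}$. A union bound over $S$ proves the claim.

For a vector $v=(v_i)_{i\in W}$, define the instance $X^v$ by the menus $X_i^v=M_i^{-1}(v_i)$. They are nonempty by (14).

**A far instance:** Choose $v^\circ$ uniformly at random. Fix $U\subseteq W$ and an edge set $D\supseteq\partial U$ with $|D|<y(U)/4-y(W)/16$.

The agents of $U$ can choose tuples in $\prod_{i\in U}\Sigma^{E_i}$ with no conflict outside $D$ in at most $2^{k(d(U)/2+|D|)}$ ways. Each choice respects the menus of $X^{v^\circ}$ with probability
$$2^{-r(U)}\le2^{n-k(d(U)/2+y(U)/4)}.$$
Since $y(W)\ge1$, some choice does so with probability at most $2^{n-k/16}$. There are at most $2^{n+|E|}$ pairs $(U,D)$. For large $k$, we can therefore fix $v^\circ$ so that this happens for none of them. Every conflict set contains $\partial U$, so $X^\circ=X^{v^\circ}$ satisfies the bound in item 2.

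Finally, let
$$\mathcal Y=\{X^v:v\in\operatorname{Im}M\},\qquad\mathcal N=\{X^v:v\in v^\circ+\operatorname{Im}M\}.$$
The instance $X^{Mx}$ is solved by $x$. The instance $X^{v^\circ+Mx}$ arises from $X^\circ$ by adding $x_e$ to the labels on each edge $e$. By (14), $v_S$ is uniform in both families. ∎

### B.3. Proof of Lemma 5

The Hales–Jewett theorem (1963) states the following. For every finite set $\mathcal X$ and every $N$, there is $J=J(\mathcal X,N)$ such that each $N$-coloring of $\mathcal X^J$ is constant on a *line*. A line consists of the words that have one common variable letter in a fixed nonempty set of positions, and fixed letters elsewhere.

Call an instance $X$ *obstructed* if there are maps of labels, one for each edge, that carry every menu $X_i$ into $X^\circ_i$. Applying these maps creates no new conflict, so an obstructed instance has $T_X\ge T_{X^\circ}$. All members of $\mathcal N$ are obstructed.

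We use two operations on instances $X^1,\dots,X^J$. Both act separately on each agent's menus.

- In the **product**, an agent chooses one tuple from each of its $J$ menus, and labels each edge by the list of the $J$ labels. The product is solvable if all factors are, and obstructed if some factor is.
- In the **sum**, an agent chooses an index $j$ and a tuple from its $j$th menu, and tags all its labels with $j$. The sum is solvable if some summand is. It is obstructed if all summands are, since the tag says which map to apply.

Let $J_1=J(\mathcal Y,N)$. Let $\mathcal N'$ be the set of products of $J_1$ members of $\mathcal Y\cup\mathcal N$ with at least one factor in $\mathcal N$. All members of $\mathcal N'$ are obstructed. Put $J_2=J(\mathcal N',N)$ and $\Sigma'=\Sigma^{J_1}\times[J_2]$.

First color each word in $(\mathcal N')^{J_2}$ by the value of $\chi$ on its sum, and take a monochromatic line. For any instance $Z$ over $\Sigma^{J_1}$, let $\iota_2(Z)$ be the sum obtained by placing $Z$ in the variable positions. Then $\chi\circ\iota_2$ is constant on $\mathcal N'$.

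Next color each word in $\mathcal Y^{J_1}$ by the value of $\chi\circ\iota_2$ on its product, and take a monochromatic line. Let $\iota_1(X)$ be the product obtained by placing $X$ in the variable positions. Set $\iota=\iota_2\circ\iota_1$.

For $X\in\mathcal Y$, the instance $\iota(X)$ is solvable, and the second line makes its color constant. For $X\in\mathcal N$, we have $\iota_1(X)\in\mathcal N'$. So $\iota(X)$ is obstructed, and the first line makes its color constant. ∎

## C. Proof of Theorem 3

### C.1. Part (a)

**The model:** Join a center $o$, by two paths of length $h+1$, to the roots of two complete binary trees of depth $h$. Each tree has $L=2^h$ leaves, at distance $D=2h+1$ from $o$. The leaves permanently store vectors $x,y\in\{\pm1\}^L$, one in each tree, as their values.

Every other node stores a coin in $\{\bot,0,1\}$ and a value in $\{0,\pm1\}$. At each step:

- Each non-leaf node other than $o$ copies its parent's coin.
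- A path node copies its child's value.
- A branching node other than $o$ copies the value of the child named by its current coin, or takes $0$ if that coin is $\bot$.
- The center takes the product of its two children's values.

The center also has a mode. Mode *wait* moves to *start* and sets the coin to $\bot$. In every other mode, the center draws a fresh fair coin. In mode *start*, its action $\sigma\in\{\pm1\}$ becomes its permanent mode. From then on it earns $(1+\sigma\cdot\text{value})/2$. All other rewards are zero, and all other agents have a single action. Thus $q\le72$.

Start in mode *start*, with all coins $\bot$ and all non-leaf values $0$. The center's value at time $t$ is selected, at each branching depth $j$, by the coin that the center held at time $t-2j-1$. These coins are independent and are the same on both sides.

So the value is $0$ for $t<2D$. For $t\ge2D$ it equals $x_Iy_I$ for a uniform index $I$. Hence $Q^*$ at this state is a constant plus
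$$\frac{\sigma\,\gamma^{2D}}{2(1-\gamma)}\cdot\frac{\langle x,y\rangle}{L}.$$
If $|\langle x,y\rangle|\ge L/2$ and the policy picks the wrong sign, then the preceding *wait* state shows that its gap is at least $\gamma^{2D+1}/2$.

**A rectangle with constant action:** Take an $(m,b)$-cooperative policy with $m\le h$. Let $u$ be the restriction of $(a,z)$ to $N_o^m$. It takes $N\le2^{1+b(2h+1)}$ values. No table meets both components of the complement of $N_o^m$. Maximizing over the remaining variables therefore leaves a score of the form $f_u(x)+g_u(y)$.

Maximize $\mathbb Ef_u(x)$ over all couplings of a uniform $x$ and a uniform $u$. By complementary slackness, there is $\theta\in\mathbb R^N$ such that every set
$$A_u=\{x:u\text{ maximizes }f_\cdot(x)-\theta_\cdot\}$$
has measure at least $1/N$. For some $u$, the set
$$A'_u=\{y:u\text{ maximizes }g_\cdot(y)+\theta_\cdot\}$$
also has measure at least $1/N$. On $A_u\times A_u'$ the maximizer is $u$, so the policy plays a constant sign there.

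By the bounded differences inequality, the mean Hamming distance from a uniform point to a set of measure at least $1/N$ is at most $\sqrt{(L\log N)/2}$. So $A_u$ lies within distance $\sqrt{2L\log N}$ of each of $A'_u$ and $-A'_u$.

For $h\ge6$ and $b\le2^h/(150h)$, we have $\log N\le L/32$, and this distance is at most $L/4$. The rectangle then contains a pair with $\langle x,y\rangle\ge L/2$ and a pair with $\langle x,y\rangle\le-L/2$. Since $n\le2^{h+3}$,
$$\operatorname{gap}(\pi)/n\ge\gamma^{4h+3}\,2^{-h-4}.$$
Choose the largest $h$ for which the right side exceeds $\varepsilon$. Then $h=\Theta(\log(1/\varepsilon))$, and the claim follows. ∎

### C.2. Part (b)

**The model:** Let $\mathcal G$ be the dependency graph of $g$, with $n=\Theta(p)$ nodes. Add the edges of a constant-degree expander so that $|\partial U|\ge\min(|U|,n-|U|)$ for all $U$.

For an output string $v$, define an instance $X^v$ over $\{0,1\}$ with $W=[n]$:

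- An input node puts one common bit on all its dependency edges.
- Output node $j$ puts on its dependency edges any tuple on which $g_j$ equals $v_j$.
- All other edges receive the label $0$.

The menus are nonempty because Hypothesis G excludes constant outputs. If $v$ is in the image of $g$, then $X^v$ is solvable.

By counting, there is a constant $\alpha'\in(0,1)$ such that all but an $o(1)$ fraction of strings are at distance at least $\alpha'n$ from the image. Call these strings *far*.

Given a labeling for $U$, read off the input bits, choosing those outside $U$ arbitrarily. Every output node in $U$ that has no conflict then agrees with $v$. So a far string satisfies
$$T_{X^v}(U)\ge\alpha'n-(n-|U|).$$
Combining this with $T_{X^v}(U)\ge|\partial U|$ gives $T_{X^v}(U)\ge\alpha'|U|/2$.

Use the unconstrained MDP of Lemma 3 with $\omega_i=\alpha'/4$, and suppose that a policy has gap at most $\varepsilon n$. By (11) and (12), there is $\rho=O(\varepsilon)$ with the following property. At $s^{X^v}$, the policy's action is within Hamming distance $\rho n$ of all-*in* when $v$ is in the image, and of all-*out* when $v$ is far. The constant in $\rho$ does not depend on $m$. Take $\varepsilon$ small enough that $\rho<1/2$.

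**The distinguisher:** Suppose that the policy is cooperative, with radius $m$ and at most $\varepsilon n$ latent bits in total. Its tables have $O_m(n2^{\varepsilon n})$ entries. Its choices are described by strict linear inequalities in these entries, with coefficients in $\{0,\pm1\}$. We may therefore take the entries to be integers whose bit length is polynomial in their number.

Given $v$, a circuit evaluates the score of every pair $(a,z)$ with $a$ within distance $\rho n$ of all-*in* or all-*out*. It accepts if the best such pair is near all-*in*. For strings in the image and for far strings, the true maximizer is among these pairs. So the circuit accepts the whole image and rejects every far string.

Its size is $O_m(\operatorname{poly}(n))\,2^{O(\varepsilon\log(1/\varepsilon))n}$. For a small enough $\varepsilon$, independent of $m$, this is below $2^{\mu p}$ for all large $n$. This contradicts Hypothesis G. ∎
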